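\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A sharp threshold for projected solutions of quasi variational inequalities with constraint map $Q+lx$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we study projected solutions of a quasi variational inequality in a Hilbert space. The constraint map is $\Phi(x)=Q+lx$, with $Q$ closed and convex and $l>0$, and the operator is Lipschitz continuous and strongly monotone with condition number $\gamma>1$. Ramazannejad proved convergence of a Douglas--Rachford algorithm under conditions that force $\gamma<5/3$ and $l<1/16$. We show that, for these constraint maps, the exact limit is $l=2/(\gamma+1)$. Below it the unmodified algorithm converges linearly, and for $\gamma\ge 14/13$ we find its exact worst-case rate. Above it the problem is intractable in the worst case, even for a fixed linear operator and a fixed subspace $Q$. In infinite dimension, approximate projected solutions may fail to exist. In finite dimension, every randomized algorithm needs exponentially many projections to reach a fixed accuracy. For polytopes and rational parameters, the problem is PPAD-complete.
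\end{abstract}

\section{Introduction}
We determine for which $l>0$ one can solve the problem
\begin{equation}\label{QVI}
\text{find}\quad x=P_C(z)\quad\text{with}\quad z\in\Phi(x):=Q+lx\quad\text{and}\quad \ip{T(z)}{y-z}\ge0\quad\forall y\in\Phi(x).
\end{equation}
Here $C$ and $Q$ are nonempty closed convex subsets of a real Hilbert space $\HH$, and $T:\HH\to\HH$ is $\mu$-strongly monotone and $L$-Lipschitz. We put $\gamma=L/\mu$. The set $\Phi(x)$ need not lie in $C$, and $x$ is a \emph{projected solution} in the sense of Aussel, Sultana and Vetrivel \cite{ASV}.

Let $S(x)$ be the unique solution of the variational inequality for $T$ on $Q+lx$. Then \eqref{QVI} is the fixed point problem $x=P_C(S(x))$ (see \cite{BMR}), that is,
\begin{equation}\label{VI}
\text{find}\quad x\in C\quad\text{such that}\quad \ip{x-S(x)}{x'-x}\ge0\quad\forall x'\in C.
\end{equation}
Two special cases are easy for every $\gamma$:
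\begin{enumerate}
\item[(i)] if $l=0$, one solves a variational inequality on $Q$ and projects once;
\item[(ii)] if $C=\HH$ and $l<1$, then $x=z$, and \eqref{QVI} is the variational inequality for $T$ on $(1-l)^{-1}Q$.
\end{enumerate}
Thus any difficulty that arises for $l<1$ is caused by the projection onto $C$.

Building on Adly and Le \cite{AL}, Ramazannejad \cite{Ram} proposed a Douglas--Rachford algorithm for projected solutions. Her analysis covers constraint maps with
\begin{equation}\label{LipProj}
\|P_{\Phi(x)}(z)-P_{\Phi(x')}(z)\|\le l\|x-x'\|\qquad (x,x'\in C,\ z\in\HH),
\end{equation}
and its parameter conditions imply $\gamma<5/3$ and $l<1/16$. Her test problem \cite[Example 2]{Ram} has the form \eqref{QVI}. The best general condition under \eqref{LipProj} is $l<1/\gamma$. It is due to Nesterov and Scrimali \cite{NS}, and it was carried over to projected solutions, with a two-loop method, in \cite[Theorem 2]{AJSV}. Wachsmuth \cite{Wac} obtained $l<2\sqrt\gamma/(1+\gamma)$ for moving sets when $T$ is a gradient, and gave planar examples showing that both constants are sharp for general moving sets. General quasi variational inequalities are known to be PPAD-complete \cite{KS}.

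We show that, for $\gamma>1$, problem \eqref{QVI} changes character at the larger value
\[
l^*=\frac{2}{\gamma+1},\qquad\text{or}\qquad l^*=\frac{4\sqrt\gamma}{(1+\sqrt\gamma)^2}\quad\text{within the class of gradient operators.}
\]
For $l<l^*$ the algorithm of \cite{Ram} converges linearly, with a bound independent of the dimension (Theorem \ref{upper}). It needs no modification, apart from the step size in the gradient case. For every $l>l^*$, existence can fail in infinite dimension, and the worst-case number of projections required by any algorithm is exponential in the dimension (Theorem \ref{lower}). On this family, therefore, the algorithm of \cite{Ram} works up to the value of $l$ beyond which no method is efficient.

Section 2 collects the facts we use. Section 3 states the assumptions and proves well-posedness. Its subsections treat the algorithm, the lower bounds, and a numerical comparison of the admissible ranges. Section 4 concludes, and the Appendix constructs an auxiliary map.

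\section{Preliminaries}
We use the following definitions and known results.
\begin{enumerate}
\item[$\bullet$] For a nonempty closed convex set $C$, one has $x=P_C(z)$ if and only if $z-x$ belongs to the normal cone $N_C(x)$. Both $P_C$ and $2P_C-I$ are nonexpansive. A variational inequality on $C$ with a Lipschitz operator has exactly one solution if the operator is strongly monotone. It has at least one if the operator is monotone and $C$ is bounded. See \cite{BC}.

\item[$\bullet$] For $\xi>0$, the \emph{reflected resolvent} $R_{\xi T}=2(I+\xi T)^{-1}-I$ maps $z+\xi T(z)$ to $z-\xi T(z)$. By \cite{Gis}, it is $q$-Lipschitz for
\begin{equation}\label{general}
\xi=\frac1L,\qquad q=\sqrt{\frac{\gamma-1}{\gamma+1}},\qquad\text{where}\quad 1-q^2=\frac2{\gamma+1}.
\end{equation}
If $T$ is the gradient of a convex function, then by \cite{GB} it is $q$-Lipschitz for
\begin{equation}\label{gradient}
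\xi=\frac1{\sqrt{\mu L}},\qquad q=\frac{\sqrt\gamma-1}{\sqrt\gamma+1},\qquad\text{where}\quad 1-q^2=\frac{4\sqrt\gamma}{(1+\sqrt\gamma)^2}.
\end{equation}

\item[$\bullet$] Buzano's inequality states that $2\ip zh\ip ht\le(\ip zt+\|z\|\|t\|)\|h\|^2$. It is the Cauchy--Schwarz inequality for $t$ and the reflection of $z$ in the line $\R h$.

\item[$\bullet$] An \emph{$\varepsilon$-projected solution} is a point $x\in C$ with $\|x-P_C(S(x))\|\le\varepsilon$. If $S$ is linear and $C$ lies in the ball of radius $r$ about $0$, such a point satisfies
\begin{equation}\label{gap}
\ip{Sx-x}{x'-x}\le(\|S\|+3)\,r\varepsilon\qquad\forall x'\in C.
\end{equation}
Indeed, with $x^+=P_C(Sx)$, the left side equals
\[
\ip{Sx-x^+}{x'-x^+}+\ip{x^+-x}{x'-x^+}+\ip{Sx-x}{x^+-x},
\]
and the first term is nonpositive.

\item[$\bullet$] If $v$ is uniform on the unit sphere of $\R^n$, then for $u\in\R^n$ and $0<s<1$ (see \cite[Lemma 2.2]{Ball}),
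\begin{equation}\label{cap}
\Pr\big(\ip uv>s\|u\|\big)\le e^{-ns^2/2}.
\end{equation}

\item[$\bullet$] Finding a $(1/d)$-approximate Nash equilibrium of a $d\times d$ bimatrix game with rational payoffs in $[0,1]$ is PPAD-hard \cite{CDT}. Finding a point moved by at most $\varepsilon$ is in PPAD for polynomial-time computable, uniformly Lipschitz self-maps of rational polytopes \cite[Section 2]{EY}.
\end{enumerate}

\section{Main results}
We express all results through the Lipschitz constant of the reflected resolvent, so that \eqref{general} and \eqref{gradient} are treated together. The standing assumptions are:
\begin{enumerate}
\item[(H1)] $C$ and $Q$ are nonempty, closed and convex.
\item[(H2)] $\Phi(x)=Q+lx$ with $l>0$.
\item[(H3)] $T$ is Lipschitz continuous and strongly monotone on $\HH$.
\item[(H4)] $\xi>0$, and $R_{\xi T}$ is $q$-Lipschitz with $0<q<1$.
\end{enumerate}
In both cases the threshold is $l^*=1-q^2$.

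\begin{proposition}\label{wellposed}
Under (H1)--(H4), the map $S$ is Lipschitz continuous and
\[
\ip{S(x)-S(x')}{x-x'}\le\frac{l}{1-q^2}\|x-x'\|^2\qquad\forall x,x'\in\HH.
\]
Consequently \eqref{QVI} has exactly one projected solution if $l<1-q^2$. It has at least one if $l=1-q^2$ and $C$ is bounded.
\end{proposition}
\begin{proof}
Put $h=x-x'$, $z=S(x)-S(x')$ and $t=T(S(x))-T(S(x'))$. We may assume $z\ne0$, so that $\ip zt>0$. By (H4), $\|z-\xi t\|\le q\|z+\xi t\|$. Squaring, and using $\|z\|^2+\xi^2\|t\|^2\ge2\xi\|z\|\|t\|$, we get
\[
\|z\|\|t\|\le\kappa\ip zt,\qquad \kappa:=\frac{1+q^2}{1-q^2}.
\]
Monotonicity of $N_Q$ gives $\ip zt\le l\ip ht$. Hence $\|z\|\le\kappa l\|h\|$. If $\ip zh>0$, Buzano's inequality yields
\[
\ip zh\ip zt\le l\ip zh\ip ht\le \frac{l(1+\kappa)}2\ip zt\|h\|^2.
\]
Since $(1+\kappa)/2=1/(1-q^2)$, the inequality follows. The remaining claims follow from \eqref{VI}.
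\end{proof}

\begin{remark}
Unique solvability for $l<l^*$ can also be obtained from \cite{NS,Wac} by rescaling. In the variable $z$, problem \eqref{QVI} is a quasi variational inequality with the moving set $\frac2{2-l}Q+\frac l{2-l}(2P_C-I)(z)$. This reformulation does not account for the iteration below, in which the projection onto $C$ lags one step behind.
\end{remark}

\subsection{Algorithmic details}
We recall the iteration of \cite{Ram}, omitting its stopping test.

\begin{algorithm}[H]
\caption{Douglas--Rachford splitting for projected solutions \cite{Ram}}
\begin{algorithmic}
\STATE \textbf{Initialize:} $x_0\in C$, $y_0\in\HH$.
\FOR{$k=0,1,2,\dots$}
\STATE $z_{k+1}=P_{\Phi(x_k)}(y_k)$
\STATE $y_{k+1}=R_{\xi T}(2z_{k+1}-y_k)$
\STATE $x_{k+1}=P_C(z_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\rho_0=\frac12\big(l+\sqrt{l^2+4q^2}\big)$ be the positive root of $\rho(\rho-l)=q^2$. Note that $\rho_0<1$ exactly when $l<1-q^2$.

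\begin{theorem}\label{upper}
Assume (H1)--(H4) and $l<1-q^2$. Let $x^*$ be the projected solution, $z^*=S(x^*)$ and $y^*=z^*-\xi T(z^*)$. Put $\rho=\max\{\rho_0,\sqrt{l/2}\}<1$. Then Algorithm 1 satisfies
\[
\|x_k-x^*\|+\|y_k-y^*\|+\|z_k-z^*\|\le A\rho^k\big(\|x_0-x^*\|+\|y_0-y^*\|\big)\qquad(k\ge1),
\]
where $A$ depends only on $q$ and $l$. If $q^2\ge1/27$, which under \eqref{general} means $\gamma\ge14/13$, then $\rho=\rho_0$.
\end{theorem}

The proof estimates a combination of two consecutive errors. This device goes back to the multipliers of Zames and Falb \cite{ZF}; see \cite{LRP} for its use in optimization.

\begin{proof}
Put $c=l/2$ and $b=\rho-c>0$. For $k\ge1$ define
\[
p_k=z_k-lx_{k-1},\qquad n_k=y_{k-1}-z_k,\qquad w_k=z_k-n_k.
\]
Then $p_k\in Q$, $n_k\in N_Q(p_k)$ and $y_k=R_{\xi T}(w_k)$. The points $p^*,n^*,w^*$ defined in the same way from $(x^*,y^*,z^*)$ satisfy the same relations. For any of these sequences $(a_k)$ write
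\[
\bar a_k=a_k-a^*,\qquad \tilde a_k=\bar a_k-c\,\bar a_{k-1}.
\]
The quantities $E_k=q^2\|\bar w_k\|^2-\|\bar y_k\|^2$ and $g_k=\ip{n_k}{\bar p_k}$ are nonnegative. Fix $k\ge2$.

We first use the operator. Apply the identity
\[
\|\tilde a_k\|^2=c\|a_k-a_{k-1}\|^2+(1-c)\big(\|\bar a_k\|^2-c\|\bar a_{k-1}\|^2\big)
\]
to $w$ and to $y$. Since $\|y_k-y_{k-1}\|\le q\|w_k-w_{k-1}\|$, we obtain
\begin{equation}\label{stepT}
q^2\|\tilde w_k\|^2\ge\|\tilde y_k\|^2+(1-c)(E_k-cE_{k-1}).
\end{equation}

Next we use the two sets. From $\ip{p_k-p_{k-1}}{n_{k-1}}\le0$ and $\ip{\bar p_k}{n^*}\le0$ we get
\[
\ip{\bar p_k}{\tilde n_k}=g_k-c\ip{\bar p_k}{n_{k-1}}-(1-c)\ip{\bar p_k}{n^*}\ge g_k-cg_{k-1}.
\]
Moreover $\tilde z_k=\bar p_k+c(2\bar x_{k-1}-\bar z_{k-1})$, and $2P_C-I$ is nonexpansive. Therefore
\[
\ip{\tilde z_k}{\tilde n_k}\ge g_k-cg_{k-1}-c\|\bar z_{k-1}\|\|\tilde n_k\|.
\]
As $\tilde y_{k-1}=\tilde z_k+\tilde n_k$ and $\tilde w_k=\tilde z_k-\tilde n_k$, completing the square in $\|\tilde n_k\|$ gives
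\begin{align}
\rho\|\tilde y_{k-1}\|^2-(\rho-l)\|\tilde w_k\|^2
&=l\|\tilde z_k\|^2+l\|\tilde n_k\|^2+4b\ip{\tilde z_k}{\tilde n_k}\nonumber\\
&\ge l\|\tilde z_k\|^2-lb^2\|\bar z_{k-1}\|^2+4b(g_k-cg_{k-1}).\label{stepQ}
\end{align}
Since $\bar z_k=c\bar z_{k-1}+\tilde z_k$ and $b+c=\rho$, the Cauchy--Schwarz inequality shows that
\[
\rho\|\tilde z_k\|^2\ge b\|\bar z_k\|^2-\rho bc\|\bar z_{k-1}\|^2.
\]
Multiply \eqref{stepQ} by $\rho$, insert this bound, and use $\rho(\rho-l)\ge q^2$. The result is
\begin{equation}\label{stepsum}
\rho^2\|\tilde y_{k-1}\|^2-q^2\|\tilde w_k\|^2\ge lb\big(\|\bar z_k\|^2-\rho^2\|\bar z_{k-1}\|^2\big)+4\rho b(g_k-cg_{k-1}).
\end{equation}

Adding \eqref{stepT} and \eqref{stepsum}, and using $c\le\rho^2$, we find that
\[
W_k:=\|\tilde y_k\|^2+lb\|\bar z_k\|^2+(1-c)E_k+4\rho b\,g_k\qquad\text{satisfies}\qquad W_k\le\rho^2W_{k-1}.
\]
One step of the algorithm is a Lipschitz map, and $g_1\le\ip{\bar n_1}{\bar p_1}$. So $W_1$ is at most a constant times $(\|\bar x_0\|+\|\bar y_0\|)^2$. This bounds $\bar z_k$ and $\tilde y_k$ as required. The bounds for $\bar x_k$ and $\bar y_k$ follow from $\|\bar x_k\|\le\|\bar z_k\|$ and from $\bar y_k=c\bar y_{k-1}+\tilde y_k$ with $c<\rho$.

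Finally, $l\rho_0=\rho_0^2-q^2$. Hence $\rho_0^2\ge l/2$ is equivalent to $q^2\ge\rho_0^2-2\rho_0^3$, and the right side never exceeds $1/27$.
\end{proof}

The next example shows that the rate $\rho_0$ is attained.

\begin{example}\label{plane}
On $\R^2$, let $T_0$ be given by either of the formulas
\[
\xi T_0=\frac1{1+q^2}\begin{pmatrix}1-q^2&2q\\-2q&1-q^2\end{pmatrix},\qquad
\xi T_0=\frac1{1-q^2}\begin{pmatrix}1+q^2&-2q\\-2q&1+q^2\end{pmatrix}.
\]
With the parameters \eqref{general}, the first operator has constants $\mu$ and $L$. With the parameters \eqref{gradient}, the second is symmetric with eigenvalues $\mu$ and $L$. Their reflected resolvents are $\left(\begin{smallmatrix}0&\mp q\\q&0\end{smallmatrix}\right)$, so (H4) holds.

Take $C=\R\times\{0\}$, $Q=\R(q,\rho_0)$, $x_0=(1,0)$ and $y_0=(0,2q)$. Then $z_1=(\rho_0,q)$, because
\[
(\rho_0,q)-lx_0=\frac q{\rho_0}(q,\rho_0)\in Q,\qquad y_0-(\rho_0,q)=(-\rho_0,q)\perp Q.
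\]
It follows that $(x_1,y_1)=\rho_0(x_0,y_0)$, and by linearity $(x_k,y_k)=\rho_0^k(x_0,y_0)$. Thus the rate in Theorem \ref{upper} is exact when $q^2\ge1/27$. If $l=1-q^2$, every point of $C$ is a projected solution. If $l>1-q^2$, the iterates diverge.
\end{example}

\subsection{Lower bounds beyond the threshold}
From now on $l>1-q^2$. Let $T_0$ be either operator of Example \ref{plane}, and let $Q_0=\R(q,1)$. For a Hilbert space $Y$ put
\begin{equation}\label{instance}
\HH=\R^6\otimes Y,\qquad T=(T_0\oplus T_0\oplus T_0)\otimes I,\qquad Q=(Q_0\times Q_0\times Q_0)\otimes Y.
\end{equation}
So $T$ and $Q$ are direct sums of copies of $T_0$ and $Q_0$, and $T$ has the same constants as $T_0$. Only $C$ remains to be chosen.

We first show that $S-I$ has a nilpotent compression. General results of this kind for complex spaces are due to Bourin \cite{Bou}; we need an explicit real version.

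\begin{proposition}\label{compression}
For the data \eqref{instance} with $l>1-q^2$, the map $S$ is linear. There are a linear isometry $V:Y\times Y\to\HH$ and a number $\eta>0$ such that
\begin{equation}\label{nilpotent}
\ip{(S-I)V(u,f)}{V(u',f')}=\eta\ip f{u'}\qquad\forall u,f,u',f'\in Y.
\end{equation}
Both $\eta$ and $\|S\|$ depend only on $q$ and $l$.
\end{proposition}
\begin{proof}
Put $\lambda=l/(1-q^2)>1$. For both operators, $\xi T_0(1,q)=(1,-q)\perp Q_0$. Hence the planar solution map is $S_0(x^1,x^2)=\lambda(x^1-qx^2)(1,q)$, and $S$ is a direct sum of copies of $S_0$. Let
\[
B=S_0-I=\begin{pmatrix}\lambda-1&-\lambda q\\ \lambda q&-1-\lambda q^2\end{pmatrix},\qquad
p_\pm=(1,\pm\sigma),\qquad \sigma=\sqrt{\frac{\lambda-1}{1+\lambda q^2}}.
\]
Then $\ip{Bp_\pm}{p_\pm}=0$, while
\[
\alpha:=\ip{Bp_-}{p_+}=2(\lambda-1)+2\lambda q\sigma,\qquad
\beta:=\ip{Bp_+}{p_-}=2(\lambda-1)-2\lambda q\sigma.
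\]
In $\R^6$ take $e=(\alpha p_+,-\beta p_-,\theta p_+)$ and $e'=(p_-,p_+,p_+)$, with $\theta$ chosen so that $e\perp e'$. Letting $B$ act on each of the three blocks, we have
\[
\ip{Be}e=\ip{Be'}{e'}=\ip{Be}{e'}=0,\qquad \ip{Be'}e=\alpha^2-\beta^2>0.
\]
Normalize $e$ and $e'$, and set $V(u,f)=e\otimes u+e'\otimes f$.
\end{proof}

By \eqref{VI} and \eqref{nilpotent}, if $C=V(K)$, the projected solutions correspond to the pairs $(u,f)\in K$ at which $(u',f')\mapsto\ip f{u'}$ attains its maximum over $K$. As in the imitation games of McLennan and Tourky \cite{MT}, this condition can encode a nonlinear fixed point problem.

The map we encode has approximate fixed points only at the end of a hidden path. This idea is due to Hirsch, Papadimitriou and Vavasis \cite{HPV}. Rubinstein \cite{Rub} gave a Euclidean version, and Lin and Sternfeld \cite{LS} constructed Lipschitz maps without approximate fixed points. We need the following form, which is proved in the Appendix.

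Let $Z$ be a Hilbert space, regarded as a subspace of $X=\R^2\times Z$, and let $2\le N\le\infty$. Call a sequence of unit vectors $v_0,\dots,v_N\in Z$ \emph{admissible} if $|\ip{v_i}{v_j}|\le1/6$ for $i\ne j$.

\begin{proposition}\label{path}
There are absolute constants $\Lambda,\varepsilon_0>0$ such that every admissible sequence determines a $\Lambda$-Lipschitz map $F_N:X\to X$ with the following properties.
\begin{enumerate}
\item[(a)] $\|F_N\|\le2$ everywhere, and $F_N$ is constant on $\{\|w\|\ge\sqrt3\}$.
\item[(b)] If $\|F_N(w)-w\|<\varepsilon_0$, then $N<\infty$, $\|w\|<2$, and $\ip w{v_i}>1/5$ for some $i\ge N-1$.
\item[(c)] Let $F_j$ be the map determined by $v_0,\dots,v_j$, where $2\le j<N$. If $F_j(w)\ne F_N(w)$, then $\ip w{v_i}>1/5$ for some $i\ge j-1$.
\end{enumerate}
\end{proposition}

A projection onto the convex hull of the graph of a map may reveal distant parts of the graph. We prevent this by adding a large known ball. Put $Y=X\times\R$, let $\Sigma$ be the unit sphere of $Y$, and let $M=12802$. For a continuous map $G:\Sigma\to X$ with $\|G\|\le2$, define
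\[
K(G)=\overline{\operatorname{conv}}\Big(\{(\omega,G(\omega)):\omega\in\Sigma\}\cup\{(0,w):\|w\|\le M\}\Big)\subset Y\times X.
\]
We call the points of the two displayed sets the \emph{generators} of $K(G)$.

\begin{proposition}\label{local}
Let $X$ be finite-dimensional, let $G,G'$ be as above, and let $y=(y_1,y_2)\in Y\times X$. Suppose that $y_1=0$, or that $G=G'$ at all points of $\Sigma$ within distance $1/20$ of $y_1/\|y_1\|$. Then $P_{K(G)}(y)=P_{K(G')}(y)$.
\end{proposition}
\begin{proof}
This is clear if $y$ lies in both sets, so by symmetry assume $y\notin K(G)$. Let $p=(p_1,p_2)=P_{K(G)}(y)$ and $(a,b)=y-p\ne0$. The functional $\ip{(a,b)}{\cdot}$ attains its maximum $h$ over $K(G)$ at $p$. Testing on generators gives $h\ge M\|b\|$ and $h\ge\|a\|-2\|b\|$. Put
\[
\Omega=\{\omega\in\Sigma:\ip a\omega+2\|b\|\ge h\}.
\]
By compactness, $p$ is a convex combination of generators at which the functional equals $h$. Each of them has the form $(0,w)$, or $(\omega,G(\omega))$ with $\omega\in\Omega$.

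We claim that $G=G'$ on $\Omega$. If $\Omega\ne\emptyset$, then $\|a\|\ge(M-2)\|b\|$, so $a\neq0$. Every $\omega\in\Omega$ satisfies $\ip a\omega\ge\|a\|-4\|b\|$, and therefore lies in the convex cone
\[
\Big\{u\in Y:\ip au\ge\Big(1-\frac4{M-2}\Big)\|a\|\|u\|\Big\}.
\]
This cone contains $a$ and $p_1$, hence also $y_1=a+p_1$, and $y_1\ne0$ because $\ip a{y_1}\ge\|a\|^2$. The unit vectors of the cone are within distance $\sqrt{8/(M-2)}=1/40$ of $a/\|a\|$. So $\Omega$ is within distance $1/20$ of $y_1/\|y_1\|$, which proves the claim.

It follows that $p\in K(G')$. A generator of $K(G')$ is either a generator of $K(G)$ or has the form $(\omega,G'(\omega))$ with $\omega\notin\Omega$. In both cases the functional is at most $h$ there. Hence $p=P_{K(G')}(y)$.
\end{proof}

We can now prove the lower bounds.

\begin{theorem}\label{lower}
Let $0<q<1$ and $l>1-q^2$, and let $T$ and $Q$ be given by \eqref{instance}. There is $\varepsilon>0$, depending only on $q$ and $l$, for which (i) and (ii) hold.
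\begin{enumerate}
\item[(i)] If $Y=\ell^2$, there is a nonempty closed convex subset $C$ of the unit ball of $\HH$ for which \eqref{QVI} has no $\varepsilon$-projected solution.
\item[(ii)] Let $\dim\HH=6n+18$. Consider a randomized algorithm that knows $T$, $Q$ and $l$, and that accesses $C$ through at most $m$ adaptive, exact evaluations of $P_C$. Suppose that, for every nonempty closed convex subset $C$ of the unit ball, it returns an $\varepsilon$-projected solution with probability at least $1/2$. Then
\[
m+1\ge\tfrac14\,e^{n/1600}.
\]
\item[(iii)] If $q$ and $l$ are rational, the following problem is PPAD-complete: given a rational polytope $C$ in $\R^6\otimes\R^k$, with $k$ part of the input, and a rational $\varepsilon'>0$, find an $\varepsilon'$-projected solution.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with a construction common to (i) and (ii). For $w\in X$ write $\hat w=(w,1)\in Y$ and $\omega(w)=\hat w/\|\hat w\|$. Given an admissible sequence, define
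\[
G_N(w,s)=F_N\Big(\frac{w}{\max\{s,1/2\}}\Big)\qquad\text{for }(w,s)\in\Sigma.
\]
This map is $6\Lambda$-Lipschitz. It satisfies $G_N(\omega(w))=F_N(w)$ for all $w$. This is immediate if $\|w\|\le\sqrt3$, and it follows from Proposition \ref{path}(a) otherwise. Put $K_N=K(G_N)$, $r=M+1$, and
\[
C=\{r^{-1}V(u,\hat w):(u,w)\in K_N\}.
\]
This is a closed convex subset of the unit ball.

Let $\Lambda_1=\max\{72\Lambda^2,(M+2)^2\}$. For every $\omega_0\in\Sigma$, all generators $(u,w)$ of $K_N$ satisfy
\[
\|w-G_N(\omega_0)\|^2\le\Lambda_1\big(1-\ip u{\omega_0}\big).
\]
This inequality defines a closed convex set, so it holds on all of $K_N$. Suppose that $r^{-1}V(u,\hat w)$ is an $\varepsilon$-projected solution, and take $\omega_0=\omega(w)$. Using $\|\hat w\|\ge1$, and then \eqref{gap} and \eqref{nilpotent} with $u'=\omega(w)$, we obtain
\[
\|w-F_N(w)\|^2\le\Lambda_1\ip{\hat w}{\omega(w)-u}\le\Lambda_1r^2\eta^{-1}(\|S\|+3)\,\varepsilon.
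\]
Fix $\varepsilon$ so that the right side is less than $\varepsilon_0^2$. Then Proposition \ref{path}(b) applies to $w$.

\smallskip
(i) Take $Z=\ell^2$, $N=\infty$ and an orthonormal sequence $(v_i)$. By Proposition \ref{path}(b), no such $w$ exists.

\smallskip
(ii) We hide the path by choosing it at random, as is usual for randomized lower bounds (see, e.g., \cite{WS}). Let $Z=\R^n$ and $N=2m+2$, and let $v_0,\dots,v_N$ be independent uniform unit vectors. By \eqref{cap}, the sequence fails to be admissible with probability at most $N(N+1)e^{-n/72}$.

The set $C$ is the image of $K_N$ under a fixed scaled isometric embedding. We may therefore assume that the algorithm queries $P_{K_N}$ and returns a pair $(u,w)$. If $G_j(\omega)\ne G_N(\omega)$, then Proposition \ref{path}(c) gives $\ip\omega{v_i}>1/10$ for some $i\ge j-1$. By Proposition \ref{local}, for an admissible sequence,
\begin{equation}\label{same}
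P_{K_j}(y)=P_{K_N}(y)\qquad\text{whenever}\quad\ip{y_1}{v_i}\le\|y_1\|/20\ \text{ for all } i\ge j-1.
\end{equation}

Consider the auxiliary run in which the $j$-th query is answered by $P_{K_{2j}}$, or by $0$ if $v_0,\dots,v_{2j}$ is not admissible. In this run the $j$-th query $y^j$ is independent of every $v_i$ with $i\ge2j-1$, and the output $(u,w)$ is independent of $v_{N-1}$ and $v_N$. By \eqref{cap}, outside an event of probability at most $(m+1)Ne^{-n/800}$,
\[
\ip{y^j_1}{v_i}\le\|y^j_1\|/20\quad(j\le m,\ i\ge2j-1),\qquad \ip w{v_i}\le\|w\|/20\quad(i\ge N-1).
\]
Suppose these inequalities hold and the sequence is admissible. By \eqref{same} and induction on $j$, the true run coincides with the auxiliary run. By Proposition \ref{path}(b), its output is not an $\varepsilon$-projected solution. Since the algorithm succeeds with probability at least $1/2$ for each admissible sequence,
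\[
\tfrac12\big(1-N(N+1)e^{-n/72}\big)\le\tfrac12N^2e^{-n/800}.
\]
Thus $3N^2\ge e^{n/800}$, and the bound on $m$ follows.

\smallskip
(iii) The map $S$ is a direct sum of copies of a fixed rational matrix, and projection onto a rational polytope is a convex quadratic program. So $P_C\circ S$ is computable in polynomial time and uniformly Lipschitz, and the problem is in PPAD.

For hardness, let $(A_1,A_2)$ be a $d\times d$ game with payoffs in $[0,1]$. Let $D\subset Y=\R^{2d}$ be the product of the two probability simplices, and put $A(u_1,u_2)=(A_1u_2,A_2^{\top}u_1)$. The vectors $e,e'$ of Proposition \ref{compression} are fixed and have algebraic entries. Given $\varepsilon'\le1/2$, we can therefore compute in polynomial time a rational matrix $V'$ with $\|V'-V\|\le\varepsilon'$. This matrix is injective, and
\[
C=\{V'(u,Au):u\in D\}
\]
is a rational polytope whose inequality description is computable in polynomial time.

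From an $\varepsilon'$-projected solution we recover $u\in D$ by linear algebra. Since $\|(u',Au')\|\le2d$ on $D$, formulas \eqref{gap} and \eqref{nilpotent} give
\[
\ip{Au}{u'-u}\le c_1d^2\varepsilon'\qquad\forall u'\in D,
\]
with an integer $c_1\ge2$ depending only on $q$ and $l$. For $\varepsilon'=1/(c_1d^3)$, the point $u$ is a $(1/d)$-approximate Nash equilibrium.
\end{proof}

\begin{remark}
Part (iii) gives hardness for every $\gamma>1$ and every rational $l>l^*$. Indeed, one can decrease $q$ slightly to a rational number while keeping $l>1-q^2$, and this only decreases the condition number of $T_0$. In parts (i) and (ii), $Q$ may be replaced by its intersection with a sufficiently large ball, since this does not change $S$ on the unit ball.
\end{remark}

\subsection{Numerical comparison}
Table \ref{ranges} evaluates the upper limits on $l$ provided by the various results for problem \eqref{QVI}. The earlier results apply to more general constraint maps. The limit implied by \cite[Proposition 5]{Ram} is $q(1-2q)/2$, with $q$ as in \eqref{general}.

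\begin{table}[H]
\centering
\begin{tabular}{c|ccc|cc}
\hline
&\multicolumn{3}{c|}{General $T$}&\multicolumn{2}{c}{Gradient $T$}\\
$\gamma$&\cite{Ram}&\cite{NS,AJSV}&Exact limit&\cite{Wac}&Exact limit\\ \hline
$25/22$&0.0625&0.8800&0.9362&0.9980&0.9990\\
$4$&none&0.2500&0.4000&0.8000&0.8889\\
$100$&none&0.0100&0.0198&0.1980&0.3306\\ \hline
\end{tabular}
\caption{Upper limits on $l$ for $\Phi(x)=Q+lx$, rounded to four decimals.}
\label{ranges}
\end{table}

The first row corresponds to \cite[Example 2]{Ram}, where $l=1/64$. For these constants the contraction factor of \cite{Ram} exceeds $0.62$. By Theorem \ref{upper} and Example \ref{plane}, the exact worst-case factor with $\xi=1/L$ is $\rho_0\approx0.261$.

\section{Conclusions}
For constraint maps $Q+lx$ with $l>0$, the parameter conditions of \cite{Ram} can be replaced by the single inequality $l+q^2<1$. When $l+q^2>1$, no change of algorithm restores a dimension-free guarantee. This already happens for values $l<1$, at which the problem with $C=\HH$ is an ordinary strongly monotone variational inequality.

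We have not determined the exact rate of Algorithm 1 when $\rho_0^2<l/2$, which can occur only for $q^2<1/27$. The optimal complexity at $l=1-q^2$, where \eqref{VI} is still monotone, is also left open.

\section{Appendix}
We prove Proposition \ref{path}.

\emph{The path.} Let $a:\R\to Z$ be the piecewise affine function with $a(i)=v_i$ at the integers $0\le i\le N$, extended by constants outside $[0,N]$. Put
\[
\Gamma(t)=(\cos2\pi t,\sin2\pi t,a(t)),\qquad \tau(t)=(-\sin2\pi t,\cos2\pi t,0),\qquad J=(-1/200,N).
\]
Then $\|\Gamma\|\le\sqrt2$, and $\Gamma$ is $7$-Lipschitz. By admissibility, $\|\sum\alpha_iv_i\|^2\ge\frac12\sum\alpha_i^2$ for every combination of at most four of the vectors. This gives
\begin{align}
\|a(t)-a(0)\|&\ge\min\{t,1/2\}&&(t\in J),\label{sep1}\\
\|a(t)-a(t')\|&\ge1/2&&(t,t'\in J,\ t'-t\in\{1,2,\dots\}).\label{sep2}
\end{align}
For \eqref{sep2} with $t\ge0$, note that the difference has the coefficients $1-\theta$ and $-\theta$ on two distinct vectors, where $\theta$ is the fractional part of $t$. For $t<0$, it follows from \eqref{sep1}.

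\emph{The map.} Write $[s]=\min\{1,\max\{0,s\}\}$. For $w\in X$ and $t\in\R$ put
\[
d=\|w-\Gamma(t)\|,\qquad \chi=\max\{1-20d,-1\},\qquad \varphi=[2-10d]\,[1+200t]\,[N-t],
\]
\[
\Psi(w,t)=\varphi\cdot\big(\Gamma(t)+\chi\tau(t)-\Gamma(0)\big).
\]
The map $\Psi$ is Lipschitz with an absolute constant, and it vanishes unless $t\in J$ and $d<1/5$. Say that $w$ \emph{lies over} $t$ if its $\R^2$-component is a positive multiple of $(\cos2\pi t,\sin2\pi t)$. Let $U$ be the set of points $w$ that lie over some $t\in J$ with $d<1/5$. By \eqref{sep2}, this $t=t(w)$ is unique. Define
\[
F_N(w)=\Gamma(0)+\Psi(w,t(w))\quad\text{for }w\in U,\qquad F_N(w)=\Gamma(0)\quad\text{for }w\notin U.
\]

The map $F_N$ is constant where the $\R^2$-component has length less than $4/5$. Near any other point, the numbers over which $w$ lies are $t_0(w)+j$ with $j\in\mathbb Z$, for a $1$-Lipschitz function $t_0$. There
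\[
F_N(w)=\Gamma(0)+\sum_j\Psi(w,t_0(w)+j),
\]
and at most one term is nonzero at each point. So $F_N$ is locally, and hence globally, Lipschitz with an absolute constant.

\emph{Properties (a) and (c).} Each value of $F_N$ is a convex combination of $\Gamma(0)$ and a point $\Gamma(t)+\chi\tau(t)$, so its norm is at most $\sqrt3$. On $U$ we have $\|w\|<\sqrt2+1/5<\sqrt3$. This proves (a).

If $t\in[i,i+1]\subset[0,N]$, then $\|a(t)\|^2\ge5/12$. So $a(t)$ has inner product at least $5/12$ with $v_i$ or with $v_{i+1}$. Since $5/12-1/5>1/5$, for every integer $j\ge1$,
\begin{equation}\label{correlation}
w\in U\ \text{ and }\ t(w)>j-1\quad\Longrightarrow\quad\ip w{v_i}>1/5\ \text{ for some }i\ge j-1.
\end{equation}
By construction, $F_j$ and $F_N$ can differ only at points $w\in U$ with $t(w)>j-1$. This proves (c).

\emph{Property (b).} The set $U$ contains the ball of radius $1/100$ about $\Gamma(0)$, so $\|F_N(w)-w\|\ge1/100$ outside $U$. In view of \eqref{correlation}, it remains to bound $\|F_N(w)-w\|$ from below when $w\in U$ and $t=t(w)\le N-1$. In this case $\varphi=[2-10d]\,[1+200t]$, and
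\[
F_N(w)-w=(\Gamma(t)-w)+(1-\varphi)(\Gamma(0)-\Gamma(t))+\varphi\chi\tau(t),\qquad \Gamma(t)-w\perp\tau(t).
\]
Let $D$ be the length of the component of $\Gamma(0)-\Gamma(t)$ orthogonal to $\tau(t)$. Separating the components orthogonal and parallel to $\tau(t)$, we get
\begin{equation}\label{twoeq}
\|F_N(w)-w\|\ge\max\big\{\,|d-(1-\varphi)D|,\ |\varphi\chi-(1-\varphi)\sin2\pi t|\,\big\}.
\end{equation}
By \eqref{sep1}, the triple $(t,d,D)$ belongs to the set
\[
t\ge-1/200,\qquad 0\le d\le1/5,\qquad \max\{0,\min\{t,1/2\}\}\le D\le\min\{7|t|,3\}.
\]
The right side of \eqref{twoeq} is a continuous function of $(t,d,D)$ that does not depend on $N$ or on the vectors $v_i$. For $t\ge1/2$, both this function and the constraints on $(d,D)$ are $1$-periodic in $t$. By compactness, it suffices to show that the function has no zero on this set.

Suppose that $d=(1-\varphi)D$ and $\varphi\chi=(1-\varphi)\sin2\pi t$. If $\varphi=1$, the first equation gives $d=0$ and $\chi=1$, which contradicts the second. So $\varphi<1$, and there are three situations.
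\begin{enumerate}
\item[(1)] $t\le0$. Then $d\le7/200$, so $\chi>0$ and $\varphi=[1+200t]$. As $\varphi<1$, we have $t<0$. Hence $(1-\varphi)\sin2\pi t<0\le\varphi\chi$.
\item[(2)] $0<t<1/2$. Then $\varphi<1$ forces $d>1/10$, so $\chi=-1$. Hence $\varphi\chi\le0<(1-\varphi)\sin2\pi t$.
\item[(3)] $t\ge1/2$. Again $\chi=-1$, and now $1-\varphi=d/D\le2/5$. Hence $\varphi\chi\le-3/5<(1-\varphi)\sin2\pi t$.
\end{enumerate}
Each situation contradicts the second equation, and (b) follows. \qed

\begin{thebibliography}{99}
\small
\bibitem{AL} S. Adly and B. K. Le, Douglas--Rachford splitting algorithm for solving state-dependent maximal monotone inclusions, \emph{Optim. Lett.} 15 (2021).
\bibitem{AJSV} D. Aussel, Jauny, A. Sultana and S. Valecha, Iterative methods for projected solutions of quasi-equilibrium problems, arXiv:2506.22080.
\bibitem{ASV} D. Aussel, A. Sultana and V. Vetrivel, On the existence of projected solutions of quasi-variational inequalities and generalized Nash equilibrium problems, \emph{J. Optim. Theory Appl.} 170 (2016).
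\bibitem{Ball} K. Ball, An elementary introduction to modern convex geometry, in \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BMR} M. Bianchi, E. Miglierina and M. Ramazannejad, On projected solutions for quasi equilibrium problems with non-self constraint map, arXiv:2303.08608.
\bibitem{Bou} J.-C. Bourin, Compressions and pinchings, \emph{J. Operator Theory} 50 (2003).
\bibitem{CDT} X. Chen, X. Deng and S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, \emph{J. ACM} 56 (2009).
\bibitem{EY} K. Etessami and M. Yannakakis, On the complexity of Nash equilibria and other fixed points, \emph{SIAM J. Comput.} 39 (2010).
\bibitem{Gis} P. Giselsson, Tight global linear convergence rate bounds for Douglas--Rachford splitting, arXiv:1506.01556.
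\bibitem{GB} P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas--Rachford splitting and ADMM, arXiv:1410.8479.
\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, \emph{J. Complexity} 5 (1989).
\bibitem{KS} B. M. Kapron and K. Samieefar, The computational complexity of variational inequalities and applications in game theory, preprint, 2024.
\bibitem{LRP} L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016).
\bibitem{LS} P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, \emph{Proc. Amer. Math. Soc.} 93 (1985).
\bibitem{MT} A. McLennan and R. Tourky, From imitation games to Kakutani, manuscript.
\bibitem{NS} Yu. Nesterov and L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, \emph{Discrete Contin. Dyn. Syst.} 31 (2011).
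\bibitem{Ram} M. Ramazannejad, Douglas-Rachford splitting algorithm for projected solution of quasi variational inequality with non-self constraint map, arXiv preprint, July 2024.
\bibitem{Rub} A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, \emph{Proc. FOCS}, 2016.
\bibitem{Wac} G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control, arXiv:1909.02934.
\bibitem{WS} B. Woodworth and N. Srebro, Lower bound for randomized first order convex optimization, preprint, 2017.
\bibitem{ZF} G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968).
\end{thebibliography}

\end{document}
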